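# Learning Loads Without a Load Model: Identifiability of Inverter Probing under AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid probing infers non-metered loads from the voltages induced by changing inverter setpoints. Existing guarantees are local, and call for a metered bus next to every non-metered one. This work shows that far less is needed. Every bus hosts a load that is an unknown smooth function of its voltage magnitude, and each inverter reads only its own voltage magnitude. A radial feeder is shown to be identifiable if and only if all of its leaves are probed. In that case, all voltage phasors and loads are rational functions of the setpoints and of the derivatives of the probing response, up to an order quadratic in the number of buses. The formulas involve no load model, and give global uniqueness and Hölder stability for generic load curves. Thus one inverter at the end of a feeder without laterals determines all of its load curves. For constant-power loads, and for ZIP and exponential loads under explicit conditions, uniqueness within the model is proved without genericity. On meshed grids, a simple test reduces the ambiguity to finitely many parameters, and a four-bus ring shows that such ambiguity can occur.

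## I. Introduction

To dispatch a distribution feeder, a utility needs to know what each bus consumes and how that consumption reacts to voltage. Most buses report neither in real time. Bhela, Kekatos, and Veeramachaneni [1], [2] proposed to obtain the missing information by stepping smart inverters through several setpoints while the loads stay fixed. Their multi-slot analysis assumes constant-power loads and requires every non-metered bus to have a metered neighbor. It certifies the structural rank of a Jacobian, a proxy for local uniqueness. For ZIP loads they drop the coupling between slots, and then need two metered buses per non-metered bus if angles are unavailable.

This leaves open whether the benefit of probing is an artifact of the constant-power model. If loads are unknown functions of voltage, each probe moves every bus to a new voltage, and so brings more new unknowns than readings. Probing succeeds nonetheless, because an inverter has two degrees of freedom, whereas a load curve has a single argument.

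Data from the leaves of a feeder have been used to find its topology under linearized models [3], [4]. Hidden buses have been treated under the AC model when they carry no injection [5]. Outside power systems, Boyd and Chua proved uniqueness for circuits with one nonlinear element [6]. Closest in spirit is the work of Vizuete and Hendrickx, who identify nonlinear edge functions of directed acyclic networks from few measured nodes [7], [8]. Washburn and Simons recover one shared constitutive law from equilibria with up to two free vertices [9]. These results do not cover a feeder, where many different unknown nonlinearities interact in both directions through unobserved phases.

This paper makes three contributions. First, Section III characterizes the inverter placements that identify arbitrary load curves on a radial feeder. Second, Section IV proves global uniqueness for the load models of [1], with no exceptional values in the constant-power case. Third, Section V shows what survives on meshed grids.

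Several tools are borrowed. Expressing identifiability through differential algebra, and bounding the number of derivatives by a stabilizing dimension, are familiar from ordinary differential models [10], [11]. Lemma 2 adapts Abel's elimination method from web geometry [12]. The count of probes in Corollary 2 follows the idea of [13].

Regarding *notation*, vectors and matrices are boldface, and sets are calligraphic. A bar denotes complex conjugation, and a tilde marks a rival explanation of the same data. The field generated by fields $F$ and $G$ is written $FG$.

## II. Grid Probing with Unknown Load Curves

Consider a connected single-phase grid with substation $0$ and remaining buses $\mathcal N=\{1,\dots,N\}$. The line impedances are known and have positive real parts. Shunts are counted as loads, so the admittance matrix $\mathbf Y$ is a Laplacian and $\mathbf Z:=(\mathbf Y_{\mathcal N,\mathcal N})^{-1}$ exists. Bus $n$ has voltage $v_n$ and squared magnitude $u_n=v_n\bar v_n$, with $v_0=1$.

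Every bus $n\in\mathcal N$ consumes the complex power $f_n(u_n)$, where the *load curve* $f_n$ is unknown. Each bus $m$ in a set $\mathcal P\subseteq\mathcal N$ also hosts an inverter injecting a commanded complex power $x_m$. With $x_n:=0$ for $n\notin\mathcal P$, the power flow equations are

$$v_n\,\overline{(\mathbf Y\mathbf v)_n}=x_n-f_n(u_n),\qquad n\in\mathcal N. \tag{1}$$

Let $\xi_1,\dots,\xi_d$, with $d=2|\mathcal P|$, be the real and imaginary parts of the setpoints $\mathbf x$.

A *branch* is a continuous solution $\mathbf v(\mathbf x)$ of (1) over an open set $\mathcal B$ of setpoints, with nonzero entries and a nonsingular Jacobian in $\mathbf v$. The set $\mathcal B$ can be arbitrarily small. The *probing response* is the map $\mathbf x\mapsto(u_m(\mathbf x))_{m\in\mathcal P}$. Let $\mathbf J^K(\mathbf x)$ list $\mathbf x$ and the partial derivatives of the response of orders $0,\dots,K$.

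**Definition 1.** A probing setup is *identifiable of order $K$* if there are polynomials $Q_0,\dots,Q_N$, depending only on the grid and $\mathcal P$, such that

$$Q_0(\mathbf J^K(\mathbf x))\,v_n(\mathbf x)=Q_n(\mathbf J^K(\mathbf x)),\qquad n\in\mathcal N, \tag{2}$$

for all $C^K$ load curves, all branches, and all $\mathbf x\in\mathcal B$, and $Q_0(\mathbf J^K(\mathbf x))\neq0$ in at least one such instance.

The condition $Q_0\neq0$ can be checked from the data. Wherever it holds, (2) gives the state and (1) gives the loads.

**Remark 1.** The data here are a subset of the non-phasor data of [1]: neither the substation nor the net injection at a probed bus is metered. As in [1], the loads do not drift during probing.

**Remark 2.** Some load curves must be exceptional. With one inverter and constant-impedance loads, the response depends only on the three real parameters of a Thévenin equivalent, however large $N$ is.

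## III. Identifiability on Radial Grids

Root a radial grid at the substation. A *leaf* is a bus without children.

**Theorem 1.** *A probing setup on a radial grid is identifiable of some order if and only if $\mathcal P$ contains every leaf. In that case, it is identifiable of order $K=4N^2+4N+3$.*

The line impedances need not be generic. For example, take a chain of $N$ buses with one inverter at its end. A single real function of two variables then determines $2N$ real functions of one variable. The conditions of [1] would meter at least a third of this chain. The next result makes "generic" precise and allows for noise.

**Corollary 1.** *Let all leaves of a radial grid be probed.*

*(a) Take any $C^K$ load curves, and add to each a complex polynomial of degree at most $K$. For almost all coefficients, every branch has $Q_0\neq0$ at almost every $\mathbf x$. Any $C^K$ curves that have a branch with the same response on $\mathcal B$ then have the same voltages, and agree with $f_n$ on $u_n(\mathcal B)$ for all $n$.*

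*(b) Let the curves be $C^L$ with $L>K$, and let $Q_0\ne0$ at $\mathbf x^0$. Then $\binom{L-1+d}{d}$ suitably placed probes, read with error at most $\epsilon$, determine all voltages and loads at $\mathbf x^0$ within $O(\epsilon^{1-K/L})$ as $\epsilon\to0$.*

The proof of Theorem 1 rests on five lemmas. All deferred proofs are in the appendix. Four of the lemmas hold on any grid satisfying the condition

$$\text{the rows of }\mathbf Z_{\mathcal N,\mathcal P}\text{ are nonzero and pairwise distinct.} \tag{S}$$

On a radial grid, $Z_{nm}$ is the impedance shared by the paths from the substation to $n$ and to $m$. If $j$ is outside the subtree of $n$ and $m$ is a leaf of that subtree, then $\operatorname{Re}Z_{nm}>\operatorname{Re}Z_{jm}$ and $Z_{nm}\ne0$. Hence (S) holds when all leaves are probed.

We first translate Definition 1 into algebra. Treat $v_n,\bar v_n,x_m,\bar x_m$ and the load derivatives $f_n^{(l)},\bar f_n^{(l)}$ for $l\ge1$ as independent indeterminates over $\mathbb C$. Define $f_n^{(0)}$ and $\bar f_n^{(0)}$ by (1) and its conjugate. Let $\Delta$ be the Jacobian determinant of these equations in $(\mathbf v,\bar{\mathbf v})$, including the load slopes. It is nonzero on the unloaded grid.

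Let $A$ be the polynomial ring in the indeterminates with $\Delta\prod_n u_n$ inverted, and let $E$ be its fraction field. Let $E_s\subset E$ use only load derivatives of order at most $s$. Since $\Delta$ is invertible, the rules

$$\partial_i\xi_j=\delta_{ij},\qquad \partial_if_n^{(l)}=f_n^{(l+1)}\partial_iu_n,\qquad \partial_i\bar f_n^{(l)}=\bar f_n^{(l+1)}\partial_iu_n\qquad(l\ge0)$$

define unique derivations $\partial_1,\dots,\partial_d$ of $A$. On an actual branch they are the partial derivatives in $\xi_i$.

Every conjugate-symmetric choice of finitely many indeterminates with $\Delta\prod_nu_n\neq0$ is realized by polynomial load curves. Such choices are Zariski dense, so an identity holds in $A$ exactly when it holds on all branches. In particular, the $\partial_i$ commute. Let $F_s$ be the field generated over $\mathbb C$ by the entries of $\mathbf J^s$, and let $F=\bigcup_sF_s$. *Identifiability of order $K$ means that $v_n\in F_K$ for all $n$.*

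Next, let $\Omega\supseteq E$ be any field with commuting derivations extending the $\partial_i$, and write $\nabla=(\partial_1,\dots,\partial_d)$. For $h\in\Omega$ with $\nabla h\ne0$, the "functions of $h$" form the subfield

$$I(h):=\{a\in\Omega:\ \nabla a=a'\,\nabla h\text{ for some }a'\in\Omega\}.$$

Symmetry of second derivatives shows that $a'\in I(h)$ too. Write $I_n:=I(u_n)$.

Variations of the load curves are tracked by the universal derivation $\delta:\Omega\to\mathcal D$, where $\mathcal D$ is the $\Omega$-vector space of Kähler differentials over $\mathbb C$. The $\partial_i$ act on $\mathcal D$ by $\partial_i(b\,\delta a)=(\partial_ib)\,\delta a+b\,\delta(\partial_ia)$. For $a\in I(h)$, set $\omega_h(a):=\delta a-a'\delta h$. Direct differentiation gives

$$\partial_i\,\omega_h(a)=(\partial_ih)\,\omega_h(a'). \tag{3}$$

Let $\mathcal W(h)$ be the span of all $\omega_h(a)$. Let $\mathcal V_n\subseteq\mathcal W(u_n)$ be the span of

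$$\omega_n^l:=\delta f_n^{(l)}-f_n^{(l+1)}\delta u_n,\qquad \bar\omega_n^l:=\delta\bar f_n^{(l)}-\bar f_n^{(l+1)}\delta u_n\qquad (l\ge0).$$

Because $\Delta\ne0$, the $\delta\xi_i$ and the $\omega_n^l,\bar\omega_n^l$ with $l\le s$ form a basis of the span of $\delta E_s$. In this basis,

$$\eta_m:=\delta u_m-\sum_i(\partial_iu_m)\,\delta\xi_i=\sum_{n\in\mathcal N}\big(S_{mn}\,\omega_n^0+\bar S_{mn}\,\bar\omega_n^0\big), \tag{4}$$

where $S_{mn},\bar S_{mn}\in A$ are the sensitivities of $u_m$ to constants added to $f_n,\bar f_n$ at fixed $\mathbf x$.

The first lemma says that different buses have different voltage contours in the space of setpoints, and that both components of every load affect the response.

**Lemma 1.** *Assume (S).*

*(a) The gradients $\nabla u_n$ are nonzero and pairwise non-proportional.*

*(b) For each $n$ there is $m\in\mathcal P$ with $S_{mn}\bar S_{mn}\ne0$ and $S_{mn}/\bar S_{mn}\notin I_n$.*

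The second says that variations of one load cannot be imitated by functions with other contours.

**Lemma 2.** *Assume (S).*

*(a) If no $\nabla h_j$ is proportional to $\nabla u_n$, then $\mathcal V_n\cap\sum_{j=1}^r\mathcal W(h_j)=\{0\}$.*

*(b) Let $\mathcal J\subseteq\mathcal N$. Suppose a $\mathbb C$-derivation of $E$ annihilates $u_j,f_j^{(l)},\bar f_j^{(l)}$ for all $j\in\mathcal J$ and $l\ge0$. Then it extends to a derivation of $\Omega$ that annihilates $I_j$ for all $j\in\mathcal J$.*

By part (a), a rival explanation must reproduce the true contours up to a relabeling of buses. Part (b) lets us rotate a voltage phasor while freezing the unknown functions of the rival. This determines the loads one at a time, starting from the leaves.

**Lemma 3.** *If all leaves of a radial grid are probed, then $v_n\in F$ for all $n$.*

The last two lemmas bound the number of derivatives.

**Lemma 4.** *Under (S), $\partial_iE_{2N}\subseteq F_{2N+2}E_{2N}$ for all $i$.*

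**Lemma 5.** *Under (S), if $v_n\in F$, then $v_n\in F_K$ for $K=4N^2+4N+3$.*

*Proof of Theorem 1.* Sufficiency follows from Lemmas 3 and 5. For necessity, let $n$ be an unprobed leaf, joined to its parent $k$ by the impedance $z_n$. Then

$$u_k=h(u_n):=u_n\,|1+z_n\bar f_n(u_n)/u_n|^2 .$$

The derivative $h'(u_n)$ is a nonzero element of $A$, since it equals one at no load. If (2) held, some instance with polynomial curves would therefore have both $Q_0\ne0$ and $h'(u_n)\neq0$.

Near that instance, the leaf and its line act on bus $k$ as a smooth load curve $g(u_k)$. Adding a small constant $\epsilon\ne0$ to $f_n$ changes $g$ to some $g_\epsilon$. If $k\neq0$, also add $g-g_\epsilon$ to $f_k$. All voltages other than $v_n$ are unchanged, and so is the response. But $v_n$ must change by (1), contradicting (2). ∎

## IV. Identifiability of ZIP and Exponential Loads

Theorem 1 allows arbitrary rivals, but it does not say that a given model, such as exact constant power, avoids the exceptional set. We therefore treat the standard models separately. Consider the curves

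$$f_n(u)=\alpha_nu+g_n(u),\qquad g_n(u)=\sum_ec_{n,e}\,u^e, \tag{5}$$

where the sum is finite and its unknown real exponents satisfy $0\le e<1$. ZIP loads have $e\in\{0,1/2\}$. In this section, all line impedances and all $\alpha_n$ are assumed to have nonnegative real and imaginary parts. That is, the lines and the constant-impedance components are resistive-inductive.

**Theorem 2.** *Let all leaves of a radial grid be probed. Suppose two profiles $f$ and $\tilde f$ of the form (5) have continuous solutions of (1), with nonzero entries and the same response on an open set. Then $f=\tilde f$, provided that either*

*(i) $\alpha_n=\tilde\alpha_n$ for all $n$; or*

*(ii) none of the functions $g_n,\tilde g_n$ is identically zero.*

Case (i) covers all constant-power loads. Case (ii) excludes the purely constant-impedance loads of Remark 2. The proof continues the response analytically to a short circuit at each bus in turn. This is only a device of the proof, and the probes themselves can be arbitrarily small.

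**Corollary 2.** *Let all leaves of a radial grid be probed. Fix a ZIP profile with no $g_n$ identically zero, and a branch over a ball $\mathcal B$. For almost every choice of $T=6N+1$ setpoints in $\mathcal B$, no other such profile has power flow solutions with nonzero entries that match all readings. Among constant-power profiles of any values, $T=2N+1$ suffices.*

With a single inverter, these counts exceed the number of real unknowns by one.

## V. Meshed Grids

On a meshed grid, condition (S) still reduces $2N$ unknown real functions to finitely many numbers.

**Theorem 3.** *Let a grid satisfy (S). There is a nonzero $Q\in A$, involving load derivatives of order at most $2N+2$, with the following property. If $C^{2N+2}$ load curves have $Q\ne0$ at $\mathbf x^0$, then the voltages and loads near $\mathbf x^0$ are determined by the response and $2N(2N+1)$ real numbers. These numbers are the voltages and the load derivatives of orders $1,\dots,2N$ at $\mathbf x^0$.*

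The additional numbers cannot be dropped altogether. Consider the ring $0$–$1$–$3$–$2$–$0$ with $\mathcal P=\{3\}$. For $n=1,2$, let $a_n$ and $b_n$ be the admittances of lines $(0,n)$ and $(n,3)$. Since $Z_{n3}=Z_{33}b_n/(a_n+b_n)$, condition (S) holds if $a_1/b_1\ne a_2/b_2$. Equation (1) at bus $n$ reads

$$a_n+b_nv_3=y_n(u_n)\,v_n,\qquad y_n(u):=a_n+b_n+\bar f_n(u)/u.$$

Choose small $\epsilon_1,\epsilon_2$ with $\epsilon_1a_1b_1+\epsilon_2a_2b_2=0$, and replace $v_n$ by $v_n+\epsilon_n(a_n+b_nv_3)$. The new squared magnitude $|1+\epsilon_ny_n(u_n)|^2u_n$ is a locally invertible function of $u_n$. Hence the new voltage obeys an equation of the same form with a different load curve. The current at bus $3$ changes by $-(\epsilon_1b_1^2+\epsilon_2b_2^2)v_3$, which is absorbed by adding a multiple of $u$ to $f_3$. Thus every load profile on this ring belongs to a continuum of profiles with the same local response.

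## VI. Conclusions

Learning loads by probing does not require a load model. On a radial feeder, magnitude readings from inverters at the leaves determine generic load curves at all buses, and no leaf can be left out. For the standard parametric models, uniqueness holds under explicit conditions with a number of probes linear in the feeder size.

These are identifiability results. The constant in Corollary 1(b) has not been estimated, and it may be very large when many unprobed buses lie in series. Quantifying it, and characterizing exact identifiability on meshed grids, remain open.

## Appendix

We use the following standard facts in characteristic zero [14], [15].

- Algebraically independent elements have linearly independent differentials. Also, $\delta a$ lies in the span of the differentials of a subfield containing $\mathbb C$ exactly when $a$ is algebraic over that subfield.
- The $\mathbb C$-derivations of $\Omega$ correspond to the linear functionals on $\mathcal D$.
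- A derivation can be extended with arbitrary values on a transcendence basis, and it extends uniquely to algebraic extensions.
- A tensor product of fields over a common subfield is reduced. In a reduced differential ring, the prime differential ideals intersect in zero.

On a radial grid, let bus $n$ have parent $k$ and line impedance $z_n$, and put $t_n:=v_k/v_n$. Then (1) is equivalent to the following recursion and its conjugate:

$$t_n=1+z_n\Big[\frac{\bar f_n(u_n)-\bar x_n}{u_n}+\sum_{c\text{ child of }n}\frac{1-1/t_c}{z_c}\Big],\qquad u_k=u_nt_n\bar t_n. \tag{6}$$

### Proof of Lemma 1

Each claim says that some element of $E$ is nonzero, so one instance suffices. Take zero loads and the branch through $\mathbf x=\mathbf 0$, $\mathbf v=\mathbf 1$. The inverter currents $\mathbf i$ are local coordinates, and $v_n=1+\mathbf Z_n\mathbf i$, where $\mathbf Z_n$ is row $n$ of $\mathbf Z_{\mathcal N,\mathcal P}$.

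(a) The differential of $\log u_n$ is $2\operatorname{Re}(\mathbf Z_n\,d\mathbf i/v_n)\neq0$. Suppose those of $n\ne j$ were proportional for all small $\mathbf i$. Then $\mathbf Z_n=c\,\mathbf Z_j$, and the holomorphic function $c\,v_j/v_n$ would be real, hence constant. This forces $c=1$, contrary to (S).

(b) Choose $m\in\mathcal P$ with $Z_{nm}\ne0$, and let only inverter $m$ inject. Add a small load $\epsilon$ at bus $n$. Then $v_m=e+Z_{mm}\bar x_m/\bar v_m$, where $e=1-Z_{nm}\bar\epsilon/\bar v_n$. Hence

$$|e|^2u_m=|u_m-Z_{mm}\bar x_m|^2 .$$

This defines $u_m$ as a function of $|e|^2$ and $x_m$, whose derivative $c$ in $|e|^2$ is close to one. Therefore $S_{mn}=-c\bar Z_{nm}/v_n$ and $\bar S_{mn}=-cZ_{nm}/\bar v_n$. Their ratio is a nonzero constant times $\bar v_n/v_n$. On the $x_m$-plane, $v_n=1+Z_{nm}i_m$ is a complex coordinate, so $\bar v_n/v_n$ and $u_n$ have independent gradients. ∎

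### Proof of Lemma 2

(a) Use induction on $r$, the case $r=0$ being trivial. Suppose $0\ne\eta=\sum_{j\le r}\zeta_j$, with $\eta\in\mathcal V_n$ and $\zeta_j\in\mathcal W(h_j)$. Choose $X=\sum_ic_i\partial_i$ with $c_i\in\Omega$, $Xh_r=0$, and $Xu_n=1$.

By (3), $X$ preserves $\mathcal V_n$ and every $\mathcal W(h_j)$, and it annihilates each $\omega_{h_r}(a)$. So $\zeta_r,X\zeta_r,X^2\zeta_r,\dots$ lie in a finite-dimensional space, and some operator $\Lambda=X^p+\sum_{q<p}b_qX^q$ annihilates $\zeta_r$.

On the other hand, $X\omega_n^l=\omega_n^{l+1}$ and $X\bar\omega_n^l=\bar\omega_n^{l+1}$. The highest-order coefficients of $\eta$ thus reappear in $\Lambda\eta$, shifted by $p$. Hence $0\ne\Lambda\eta=\sum_{j<r}\Lambda\zeta_j$, against the induction hypothesis.

(b) Let $D$ be the given derivation. Suppose $\eta$ lies both in the span of $\delta E$ and in $\sum_{j\in\mathcal J}\mathcal W(u_j)$. Write $\eta=\sum_ic_i\delta\xi_i+\sum_n\zeta_n$ with $\zeta_n\in\mathcal V_n$. The functional $\delta a\mapsto\partial_ia$ vanishes on every $\mathcal W(h)$, so $c_i=0$. Part (a) and Lemma 1(a) then give $\zeta_n=0$ for $n\notin\mathcal J$.

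The functional $\delta a\mapsto Da$ vanishes on $\mathcal V_j$ for $j\in\mathcal J$, and hence on $\eta$. It therefore extends to a functional on $\mathcal D$ that vanishes on $\sum_{j\in\mathcal J}\mathcal W(u_j)$. The corresponding derivation satisfies $Da=a'Du_j=0$ for $a\in I_j$ and $j\in\mathcal J$. ∎

### Proof of Lemma 3

*Step 1: constructing a rival.* Suppose $a\in E\setminus F$. Then $a\otimes1-1\otimes a$ is nonzero in the reduced differential ring $E\otimes_FE$, so it avoids some prime differential ideal. The fraction field $\Omega$ of the quotient contains two copies of $E$ that agree on $F$ and differ at $a$.

It thus suffices to prove that every differential embedding $a\mapsto\tilde a$ of $E$ into a differential field $\Omega\supseteq E$ that fixes $F$ also fixes every $v_n$.

*Step 2: matching contours.* Fix $n$, and take $m$ from Lemma 1(b). Since $\tilde u_m=u_m$, applying the embedding to (4) gives $\eta_m\in\sum_j\mathcal W(\tilde u_j)$. Thus

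$$0\ne S_{mn}\omega_n^0+\bar S_{mn}\bar\omega_n^0\in\sum_j\mathcal W(\tilde u_j)+\sum_{j\ne n}\mathcal W(u_j).$$

By Lemma 2(a), some $\nabla\tilde u_j$ is proportional to $\nabla u_n$. By Lemma 1(a), different $n$ give different $j$. Hence there is a permutation $\sigma$ of $\mathcal N$ with $I(\tilde u_j)=I_{\sigma(j)}$ for all $j$.

*Step 3: moving up the tree.* We show that the embedding fixes $u_n,t_n,\bar t_n$, assuming this for all proper descendants of $n$. First, $\tilde u_n=u_n$, either because $n$ is a probed leaf or by (6) at a child. So $\sigma$ fixes every bus in the subtree of $n$.

Write $t=t_n$, and let $k$ be the parent of $n$. By (6), the embedding sends $t,\bar t$ to $t+\chi,\bar t+\bar\chi$ for some $\chi,\bar\chi\in I_n$. Therefore

$$\tilde u_k=u_n(t+\chi)(\bar t+\bar\chi). \tag{7}$$

We must show that $\chi=\bar\chi=0$. If $k=0$, then $\tilde u_k=1$, and we put $\mathcal J=\{n\}$. Otherwise $\tilde u_k\in I_j$, where $j=\sigma(k)$ lies outside the subtree of $n$, and we put $\mathcal J=\{n,j\}$.

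Define a derivation $D$ of $E$ by $Dv_n=v_n$ and $D\bar v_n=-\bar v_n$. It is zero on the other indeterminates, apart from two adjustments:

- Enforce $Df_n^{(0)}=D\bar f_n^{(0)}=0$ by choosing $D$ on $(x_n,\bar x_n)$ if $n\in\mathcal P$, and otherwise on $(v_c,\bar v_c)$ for a child $c$ of $n$.
- If $j=k$, enforce $Df_k^{(0)}=D\bar f_k^{(0)}=0$ by choosing $D$ on $(x_k,\bar x_k)$ if $k\in\mathcal P$, and otherwise on the voltages of a neighbor of $k$ other than $0$ and $n$.

The adjustments do not interfere, because the grid is a tree. If $j\ne k$, then $j$ is adjacent to neither $n$ nor $c$, so it needs no adjustment. The construction fails only when $j=k\notin\mathcal P$ and the neighbors of $k$ are exactly $0$ and $n$. That case is left to Step 4.

In all other cases, extend $D$ by Lemma 2(b). It annihilates $\tilde u_k,u_n,\chi,\bar\chi$, while $Dt=-t$ and $D\bar t=\bar t$. Applying $D$ once and then twice to (7) gives

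$$\chi\bar t-\bar\chi t=0,\qquad \chi\bar t+\bar\chi t=0. \tag{8}$$

Hence $\chi=\bar\chi=0$.

*Step 4: the remaining case.* Put $\tau=v_n/v_k$ and $b=z_n/(z_kv_k)$, and define $\bar\tau,\bar b$ likewise. By (6) at bus $k$, the elements $\tau+b$, $\bar\tau+\bar b$, and $b\bar b$ lie in $I_k$. So does

$$\tilde u_k/u_k=(1+\chi\tau)(1+\bar\chi\bar\tau)\neq0. \tag{9}$$

Choose $X=\sum_ic_i\partial_i$ with $Xu_k=0$ and $Xu_n\ne0$. With $\mu=Xb/b$, we get $X\tau=-\mu b$ and $X\bar\tau=\mu\bar b$. Since $u_n=u_k\tau\bar\tau$, it follows that $\mu\ne0$. The logarithmic derivative of (9) along $X$ yields

$$(p+q)\,b/\tau=(\bar p+q)\,\bar b/\bar\tau, \tag{10}$$

where

$$p=\frac{\chi\tau}{1+\chi\tau},\qquad \bar p=\frac{\bar\chi\bar\tau}{1+\bar\chi\bar\tau},\qquad q=u_n\Big(\frac{\chi'\tau}{1+\chi\tau}+\frac{\bar\chi'\bar\tau}{1+\bar\chi\bar\tau}\Big),$$

and primes are derivatives in $u_n$. These three elements lie in the field $I_n(\tau,\bar\tau)$.

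Define $D_1$ by $D_1v_l=v_l$ and $D_1\bar v_l=-\bar v_l$ for $l\in\{k,n\}$, with the first adjustment of Step 3. Extend it by Lemma 2(b) with $\mathcal J=\{n\}$. It annihilates $I_n(\tau,\bar\tau)$, while $D_1b=-b$ and $D_1\bar b=\bar b$. Applying it to (10) shows that both sides of (10) vanish.

Thus $p=\bar p$, which is the first equation in (8). The second follows by applying $D$, built with only the first adjustment and $\mathcal J=\{n\}$. Again $\chi=\bar\chi=0$.

The embedding therefore fixes every $t_n$. Since $v_0=1$, it fixes every $v_n$. ∎

### Proof of Lemma 4

Put $s=2N$ and $\Omega=E$. For $\boldsymbol\lambda\in\mathbb C^d$, let $\partial_\lambda=\sum_i\lambda_i\partial_i$. By Lemma 1(a), the linear forms $\ell_n(\boldsymbol\lambda)=\partial_\lambda u_n$ are nonzero and pairwise non-proportional.

We need an elementary fact. Suppose $\sum_n\ell_n^sB_n=0$, where the $B_n$ are vector-valued forms in $\boldsymbol\lambda$, all constant or all linear. Then every $B_n$ is zero. To see this, fix $n$. For each $j\ne n$, choose a directional derivative $\Gamma_j$ in $\boldsymbol\lambda$ with $\Gamma_j\ell_j=0$ and $\Gamma_j\ell_n=1$. The operator $\prod_{j\ne n}\Gamma_j^2$ has order less than $s$ and removes all terms but the $n$-th. Moreover,

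$$\Gamma_j(\ell_n^pB)=\ell_n^{p-1}(pB+\ell_n\Gamma_jB),$$

and the map $B\mapsto pB+\ell_n\Gamma_jB$ is injective for $p\ge1$. So $B_n=0$.

Now work modulo the span of $\delta F_{s+1}$ and $\delta E_{s-1}$. This span contains the derivatives of $\eta_m$ up to order $s+1$, and all $\omega_n^l,\bar\omega_n^l$ with $l<s$. Fix $m\in\mathcal P$, and write $\zeta_n^l=S_{mn}\omega_n^l+\bar S_{mn}\bar\omega_n^l$. By (3) and (4),

$$0\equiv\partial_\lambda^s\eta_m\equiv\sum_n\ell_n^s\,\zeta_n^s,$$

so $\zeta_n^s\equiv0$ for every $n$. Discarding multiples of $\zeta_n^s$, the next order gives

$$0\equiv\partial_\lambda^{s+1}\eta_m\equiv\sum_n\ell_n^s\Big[\ell_n\zeta_n^{s+1}+(s+1)\big((\partial_\lambda S_{mn})\,\omega_n^s+(\partial_\lambda\bar S_{mn})\,\bar\omega_n^s\big)\Big].$$

Each bracket thus vanishes as a linear form in $\boldsymbol\lambda$.

Given $n$, take $m$ from Lemma 1(b). Evaluate the $n$-th bracket at some $\boldsymbol\lambda\in E^d$ with $\ell_n(\boldsymbol\lambda)=0$ and $\partial_\lambda(S_{mn}/\bar S_{mn})\ne0$. Together with $\zeta_n^s\equiv0$, this gives $\omega_n^s\equiv\bar\omega_n^s\equiv0$.

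Hence every element of $E_s$ is algebraic over $F_{s+1}E_{s-1}$. Differentiating its minimal polynomial places its derivatives in $F_{s+2}E_s$. ∎

### Proof of Lemma 5

Put $G=E_{2N}$ and $G_j=F_jG$. Let $\kappa_j$ be the transcendence degree of $G_j$ over $F_j$. It is nonincreasing in $j$ and at most $2N(2N+1)$. So $\kappa_j=\kappa_{j+1}$ for some $j$ with

$$2N+2\le j\le 2N+2+2N(2N+1)=K-1 .$$

By Lemma 4, $\partial_iG\subseteq G_j$ and $\partial_iG_j\subseteq G_{j+1}$. We will build a rival solution in the ring $R=F\otimes_{F_{j+1}}G_{j+1}$.

Since $\kappa_j=\kappa_{j+1}$, a transcendence basis of $G_j$ over $F_j$ is also one of $G_{j+1}$ over $F_{j+1}$. Let $\hat\partial_i:G_{j+1}\to R$ be the derivation given by $a\mapsto\partial_ia\otimes1$ on $F_{j+1}$, and by $g\mapsto1\otimes\partial_ig$ on this basis. By uniqueness, $\hat\partial_ig=1\otimes\partial_ig$ for all $g\in G_j$. The formula

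$$\partial_i(a\otimes g)=\partial_ia\otimes g+(a\otimes1)\,\hat\partial_ig$$

then defines derivations of $R$. They commute on $F\otimes1$ and on $1\otimes G$, and hence on $R$.

Define a ring homomorphism $\Phi:A\to R$ by $\Phi(g)=1\otimes g$ on the indeterminates that lie in $G$. On the higher load derivatives, define it recursively by

$$\nabla\Phi(f_k^{(l)})=\Phi(f_k^{(l+1)})\,\nabla\Phi(u_k),$$

and likewise for the barred ones. This is possible because the derivations commute and some entry of $\nabla\Phi(u_k)$ is a unit. By construction, $\Phi$ commutes with the $\partial_i$. It therefore sends each entry $a$ of any $\mathbf J^s$ to $a\otimes1$.

As $v_n\in F$, there is an identity $Q_0v_n=Q_n$ in $A$, where $Q_0\ne0$ and $Q_n$ are polynomials in some $\mathbf J^s$. Applying $\Phi$ and dividing by the unit $Q_0\otimes1$ gives $1\otimes v_n=v_n\otimes1$. This holds only if $v_n\in F_{j+1}\subseteq F_K$. ∎

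### Proof of Corollary 1

(a) Split the polynomial coefficients into the constant terms $\mathbf c_0$ and the rest $\mathbf c$. Equation (1) expresses $\mathbf c_0$ as a $C^1$ function of $(\mathbf v,\mathbf x,\mathbf c)$. For fixed $\mathbf v$, the load derivatives of orders $1,\dots,K$ are an invertible affine function of $\mathbf c$. Since $Q_0$ is nonzero in $A$, it vanishes only on a null set of triples $(\mathbf v,\mathbf x,\mathbf c)$.

The map $(\mathbf v,\mathbf x,\mathbf c)\mapsto(\mathbf c_0,\mathbf x,\mathbf c)$ is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. Fubini's theorem gives the first claim. By (2), a rival has the same voltages almost everywhere on $\mathcal B$, and hence everywhere by continuity. Equation (1) then gives the same loads.

(b) Probe at $\mathbf x^0+h\mathbf a$, where $\mathbf a$ ranges over the nonnegative integer vectors in $\mathbb R^d$ with entry sum below $L$. Interpolate the readings by polynomials of degree below $L$. By Taylor's theorem, their derivatives estimate $\mathbf J^K(\mathbf x^0)$ within $O(h^{L-K}+\epsilon h^{-K})$. Take $h=\epsilon^{1/L}$, and note that $Q_n/Q_0$ is Lipschitz near $\mathbf J^K(\mathbf x^0)$. ∎

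### Proof of Theorem 2

Feeders leaving the substation decouple, so assume that the substation has one child. Call *linear* the feeder obtained by dropping the $g_n$ and switching off the inverters.

*Step 1: linear feeders.* Suppose a linear tree is fed at one bus, and possibly shorted at one of its ends. Consider a line of impedance $z$ that does not end at the short. The voltage nearer the feed, divided by the voltage farther from it, equals $1+zy$, where $y$ is the admittance beyond the line. Series and parallel connections keep $y$ in the closed fourth quadrant. Hence

$$\operatorname{Re}(1+zy)\ge1. \tag{11}$$

In particular, only the shorted bus has zero voltage.

*Step 2: continuation.* Designate one child of each unprobed bus in $\mathcal N$. Equation (1) at that bus gives the voltage of the designated child. So the $|\mathcal P|$ remaining *free* voltages parametrize the solutions for $f$. They determine $\mathbf x$, so by invariance of domain the given solution covers an open set of free voltages.

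Replace $\bar{\mathbf v}$ by an independent vector $\mathbf w$. The rival's quantities $\tilde u_n,\tilde t_n,\tilde{\bar t}_n$ are computed from the response by (6). Thus all quantities of both profiles arise from the free variables by finitely many rational operations and real powers.

Any path in $\mathbb C^d$ from the starting point can be perturbed slightly so that all of them continue analytically along it. Indeed, each operation only requires avoiding a proper analytic subset. Both recursions (6), and the identities $\tilde u_0=1$ and $\tilde u_m=u_m$ for $m\in\mathcal P$, persist under continuation.

Fix $n$, and assume that the profiles agree at its proper descendants. As in Lemma 3, $\tilde u_n=u_n$, and the rival's ratios are $t_n+\chi$ and $\bar t_n+\bar\chi$. Here

$$\bar\chi=\bar z_n\,\big(\tilde f_n(u_n)-f_n(u_n)\big)/u_n,$$

and $\chi$ has the conjugate coefficients. Let $k$ be the parent of $n$. Let $r$ be the nearest bus at or above $k$ that is the substation, is probed, or has a second child.

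*Step 3: reaching a short circuit.* Let $b=n$, or let $b=k$ if $k\ne r$. Delete the proper descendants of $b$. In the parametrization of Step 2, the remaining voltages depend neither on the deleted ones nor on $f_b$.

On the remaining linear tree, let $\mathbf v^*$ be the solution with $v_0^*=1$ and $b$ shorted. Let $\bar{\mathbf w}^*$ be a solution fed at $b$ with the substation shorted. By (11), their only zero entries are $v_b^*$ and $w_0^*$.

Let the free entries of $(\mathbf v,\mathbf w/\rho)$ range over a small polydisc around those of $(\mathbf v^*,\mathbf w^*)$, and let $\rho\to\infty$. On every branch of the powers, $g_l(u)/u\to0$ as $|u|\to\infty$. Working down from the root, the remaining entries of $(\mathbf v,\mathbf w/\rho)$ are therefore holomorphic on the polydisc, and they converge uniformly to affine functions.

The limit of $v_b$ vanishes at the center and varies in the direction $\bar{\mathbf w}^*$. By Hurwitz's theorem, for large $\rho$ there is a point $\mathbf p$ in the polydisc where $v_b=0$. At $\mathbf p$, the other remaining $v_l$ are of order one, and the remaining $w_l$ with $l\ne0$ are of order $\rho$.

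Moreover, $\tilde u_r$ is bounded near $\mathbf p$. This is clear if $r$ is the substation or is probed. Otherwise, compute $\tilde u_r$ by (6) in the subtree of a second child of $r$. There the $u_m$ are of order $\rho$, while $x_m/u_m$ and $\bar x_m/u_m$ are close to zero. So the rival's ratios are close to those of its linear feeder, which are finite and nonzero by (11).

*Step 4: $\tilde g_n=g_n$.* Suppose not. Take $b=n$, fix a large $\rho$, and approach $\mathbf p$. Then $u_n\to0$. The lowest power in $\tilde g_n-g_n$ dominates, so $\bar\chi\to\infty$, while $\bar t_n$ stays finite. Also,

$$u_n(t_n+\chi)=v_kw_n+u_n\chi$$

has a nonzero limit. Indeed, $v_kw_n$ is of order $\rho$, whereas $u_n\chi$ tends to a constant independent of $\rho$.

Thus both rival ratios at $n$ tend to infinity, and so does $\tilde u_k$. Now follow (6) up the chain from $k$ to $r$. As long as $\tilde u\to\infty$, the terms $\tilde g(\tilde u)/\tilde u$ vanish in the limit. The ratios therefore tend to those of the linear rival chain with $n$ shorted, which are nonzero by (11). Hence $\tilde u_r\to\infty$, contradicting Step 3.

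This completes the induction in case (i). In case (ii), $\chi$ is now a constant with conjugate $\bar\chi$, and it remains to show that $\chi=0$.

*Step 5: the case $k=r$.* We have

$$\tilde u_k/u_k=(1+\chi v_n/v_k)(1+\bar\chi w_n/w_k).$$

If $k=0$, the left side is one and $v_n,w_n$ are free, so $\chi=0$. Otherwise, take $b=n$ and let $\rho\to\infty$, with $(\mathbf v,\mathbf w/\rho)$ tending to $(\mathbf v^*+\epsilon\bar{\mathbf w}^*,\mathbf w^*)$ for small $\epsilon$. In this limit the remaining inverters away from $n$ are off. By the last part of Step 3, the left side tends to a nonzero number independent of $\epsilon$. On the right, $v_n/v_k$ varies with $\epsilon$ while $w_n/w_k$ does not. Hence $\chi=0$.

*Step 6: the case $k\ne r$.* Here $k$ is unprobed and $n$ is its only child, so (6) gives

$$1/t_n=1+z_n\bar f_k(u_k)/u_k+(z_n/z_k)(1-t_k).$$

Take $b=k$, fix a large $\rho$, and approach $\mathbf p$. Since $u_kt_k$ is of order $\rho$, the quantity $u_k/t_n$ has a nonzero limit. Since $g_k\not\equiv0$ and $\bar t_k$ stays finite, the conjugate equation gives $1/\bar t_n\to\infty$. Thus $t_n,\bar t_n\to0$ and $u_n\to\infty$.

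Suppose $\chi\neq0$. The rival's ratios at $n$ tend to $\chi,\bar\chi$, so $\tilde u_k\to\infty$. But $\tilde u_r$ is bounded. Arguing as in Step 4, the linear rival recursion started from $\chi$ must therefore produce a zero ratio somewhere below $r$. In other words, $\chi$ is the ratio $v_k/v_n$ in a linear rival chain that is fed at $n$ and shorted above $k$. By (11), $\operatorname{Re}(1/\chi)\ge1$.

Exchanging the two profiles gives $\operatorname{Re}(-1/\chi)\ge1$, a contradiction. So $\chi=0$ and $\tilde f_n=f_n$. ∎

### Proof of Corollary 2

The true branch over a ball is semialgebraic. For a fixed rival $\tilde f\ne f$, consider the semialgebraic set of setpoints at which it can match the readings. If this set had an interior point, (6) would give the rival a continuous solution with the same response on an open set, contradicting Theorem 2. So the set has dimension at most $d-1$.

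The pairs consisting of a rival and $T$ setpoints that it matches thus form a semialgebraic set of dimension at most $6N+T(d-1)$. For $T>6N$, this is less than $Td$, so the projection to $\mathcal B^T$ has measure zero. For constant-power loads, replace $6N$ by $2N$. ∎

### Proof of Theorem 3

Let $\mathbf y$ list $v_n,\bar v_n,f_n^{(l)},\bar f_n^{(l)}$ for $n\in\mathcal N$ and $1\le l\le2N$. By Lemma 4, each $\partial_i\mathbf y$ is a rational function of $(\mathbf J^{2N+2},\mathbf y)$. Let $Q$ be a common denominator, which is nonzero in $A$.

Given the response, these identities form an ordinary differential equation for $\mathbf y$ along each ray from $\mathbf x^0$. Where $Q\ne0$, its right side is continuous and locally Lipschitz in $\mathbf y$. Hence $\mathbf y(\mathbf x^0)$ determines $\mathbf y$ near $\mathbf x^0$, and (1) gives the loads. ∎
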